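\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cs}{\mathcal{C}_{\rm S}}
\newcommand{\Cb}{\mathcal{C}_{\rm B}}
\newcommand{\Ci}{\mathcal{C}_{\rm I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\dmax}{\delta_{\max}}
\newcommand{\Lb}{\bar L}

\begin{document}

\title{What Samples and a Lipschitz Bound Can Certify:\\ Robust Backup Safety in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust backup control barrier functions certify a state by surrounding one nominal rollout with a norm-ball tube given by Gronwall's inequality. We ask how much more can be certified, over a fixed horizon, by any method that knows a Euclidean Lipschitz bound and can evaluate the dynamics and their derivatives. We give three answers. First, consider any system whose Lipschitz bound is strict, with convex safe and backup sets. In high dimension, every state certified by subexponentially many evaluations is also certified by the single rollout once the disturbance bound is reduced by an explicit factor. This factor is independent of the dimension and the horizon. We also bound the number of evaluations needed to slow the growth of the tube, with a sharp exponent. Second, let the constraints be built from half-spaces and balls. Up to an arbitrarily small tolerance, whatever a subexponential amount of data certifies is also certified by tubes bounded by spheres or hyperplanes, using a dimension-free number of samples per obstacle. Third, for such constraints, a constant input matrix and a fixed input set, the best feedback guarantee supported by the data can be approximated in every dimension by polynomially many semidefinite programs of polynomial size. The degree of the polynomial depends on the tolerance, the horizon and the bounds on the dynamics.
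\end{abstract}

\section{Introduction}

\textit{Control barrier functions (CBFs)} \cite{ames} enforce safety by confining the state to a controlled invariant set. The \textit{backup set method} \cite{gurriet} obtains such a set by simulating a backup controller, which makes it attractive when the state dimension $n$ is large. Van Wijk, Coogan, Molnar, Majji and Hobbs \cite{source} extended the method to disturbances of norm at most $\xi$. They require a ball of radius $\xi(e^{L\tau}-1)/L$ around the nominal backup flow to be safe at each time $\tau$, where $L$ is a Lipschitz bound. They also observed the cost of this choice: the certified set shrinks when the horizon is long. It is natural to blame this on the use of one rollout and a round tube, and to expect more simulation or richer certificates to do much better. This paper determines to what extent that expectation is correct.

Several families of methods aim at less conservative guarantees. Uncertainty estimators \cite{estimator} and adaptation \cite{adaptive} reduce the uncertainty that enters the flow bound. Other approaches simulate many disturbance signals \cite{knoedler} or many extremal trajectories \cite{lew}. Set-membership methods combine samples of the dynamics with a Lipschitz bound \cite{milanese}, and they lead to sufficient conditions for safety in the form of matrix inequalities \cite{wabersich}. Hamilton--Jacobi methods \cite{mitchell} optimize over all feedback laws, on a grid whose size is exponential in $n$.

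Exponential lower bounds for sampling-based reachability appear in \cite{dietrich,liu}. These are worst-case statements, so they leave open whether a given well-behaved system is easy to certify. Huang et al.\ \cite{huang} bound the width of a sound tube from below where a plan leaves the data. Lower bounds that hold for each instance are known in certified Lipschitz optimization \cite{bachoc,zhao}, and we adopt that viewpoint.

Our contribution is a description of what samples and a Lipschitz bound can certify over a finite horizon.
\begin{enumerate}
\item \emph{One rollout is nearly optimal, system by system.} Let the true Lipschitz constant be at most $\ell<L$, let the safe and backup sets be convex, and let $n$ be large. A state certified by $e^{cn}$ samples, for a small $c>0$, passes the test of \cite{source} with disturbance bound $\frac1{10}\sqrt{1-\ell^2/L^2}\,\xi$ (Theorem~\ref{thm:one}). Certifying a tube with growth rate below $\lambda\in[0,L)$ takes on the order of $\big((L^2+\ell\lambda)/(L\ell+L\lambda)\big)^n$ samples or more, and this base is sharp (Theorem~\ref{thm:rate} and Proposition~\ref{prop:sharp}).
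\item \emph{Spherical tubes are approximately complete.} Let the constraints be built from half-spaces and balls, and let $n$ exceed a constant times the logarithm of the amount of data. Any guarantee that follows from the samples with a margin can be proved by tubes bounded by spheres or hyperplanes, from a dimension-free number of those samples per obstacle (Theorem~\ref{thm:tube}).
\item \emph{Near-optimal feedback has polynomial cost.} For the same constraints, a constant input matrix and a fixed input set, a controller that competes with all sampled feedback laws up to a fixed margin is obtained from polynomially many semidefinite programs, in every dimension (Theorem~\ref{thm:feedback}).
\end{enumerate}
The constants are large, and the results concern scaling with $n$. They do not restrict methods that use more information, such as a symbolic model or a sparsity pattern.

The proofs draw on several known ideas. Hiding a direction from an oracle goes back to \cite{nemirovski}. Kirszbraun interpolation and Gram matrices are combined in performance estimation \cite{ryu}, where exactness requires a dimension of the order of the number of points. Logarithmic dimension requirements come from random projection \cite{jl} and approximate rank reduction \cite{so}. The samples are thinned by sensitivity sampling \cite{langberg}.

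\section{Preliminaries}

\subsection{Robust Backup Sets}

Let $|\cdot|$ be the Euclidean norm, and consider on $[0,T]$ the system
\begin{equation}\label{eq:sys}
\dot x=F(x)+Bu+d,\qquad x(0)=x_0\in\R^n,\quad u\in\U,\quad |d|\le\xi,
\end{equation}
where $\xi>0$, $\U\subset\R^m$ is a compact convex polytope, and $u$ and $d$ are piecewise continuous. A control affine plant $\dot x=f(x)+g(x)u+d$ under a backup law $u_{\rm b}$ is the case $B=0$, $F=f+gu_{\rm b}$. The case $B\neq0$ serves to compare different controllers. The solution with $d=0$ is denoted $\phi_u$, or $\phi$ when $B=0$.

\begin{assumption}\label{as:lip}
Numbers $a\in\R$ and $L>0$ are known such that $w(x)\triangleq F(x)-ax$ is $L$-Lipschitz on $\R^n$.
\end{assumption}

Write $\delta_c(\tau)\triangleq\xi\int_0^\tau e^{cs}ds$. The disturbed and nominal flows differ by at most $\dmax\triangleq\delta_{a+L}$. The choice $a=0$ gives the Gronwall tube of \cite{source}, and $a+L<0$ gives a contraction tube.

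The objective is to remain in a safe set $\Cs$ on $[0,T]$ and to end in a backup set $\Cb$. Robust invariance of $\Cb$, which extends safety beyond $T$, is a separate matter and is not counted as information about $F$. For $B=0$, let $\Ci(\xi)$ be the set of initial states for which the closed ball of radius $\dmax(\tau)$ about $\phi(\tau)$ lies in $\Cs$ for all $\tau\in[0,T]$, and in $\Cb$ for $\tau=T$. This is the set used in \cite{source} when the constraint functions are signed distances.

\subsection{Certification from Samples}

Let $X=\{x_i\}$ be a set of at most $N$ sample points, and put $w_i=w(x_i)$. An \emph{$L$-model} is a field $\tilde F(x)=ax+\tilde w(x)$ such that $\tilde w$ is $L$-Lipschitz and $\tilde F=F$ on a neighborhood of $X$. No evaluation of values or derivatives on $X$ distinguishes it from $F$. An \emph{$(L,\xi)$-trajectory} is a solution of \eqref{eq:sys} with $F$ replaced by an $L$-model, which may be switched finitely many times. For $B=0$, we say that $X$ \emph{certifies} $x_0$ if every $(L,\xi)$-trajectory stays in $\Cs$ and ends in $\Cb$.

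Switching is allowed because a barrier inequality that holds for every model also holds under switching. The lower bounds in Section~\ref{sec:lower} do not use it. They hold for every $X$, so they cover adaptive sampling and even samples chosen with full knowledge of $F$.

Fix $b\ge\max_{u\in\U}|F(x_0)+Bu|$ and a tolerance $\eps\in(0,1]$. A quantity is \emph{dimension-free} if it depends only on $a,L,\xi,T,b,\U,\eps$ and the rates $\ell,\lambda$ introduced below. Put
\[
\Lb\triangleq|a|+2L,\qquad S\triangleq(b+2\xi)e^{2\Lb T},\qquad \W\triangleq\{x:|x-x_0|\le ST\}.
\]
By Gronwall's inequality, nominal solutions have speed at most $S$ and stay in $\W$. If $x_0\in X$, the same holds for all $(2L,2\xi)$-trajectories.

In these terms, the test of \cite{source} needs only a dimension-free number of samples.

\begin{proposition}\label{prop:easy}
Let $B=0$ and $x_0\in\Ci((1+\eps)\xi)$. Then $x_0$ is certified by $1+\lceil 2LST/(\eps\xi)\rceil$ points of the nominal rollout.
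\end{proposition}
\begin{proof}
With equally spaced times, each $\phi(t)$ is within $\eps\xi/(2L)$ of a sample. Hence $|\tilde F(\phi)-F(\phi)|\le\eps\xi$ for every model, and $r=|x-\phi|$ obeys $\dot r\le(a+L)r+(1+\eps)\xi$ almost everywhere.
\end{proof}

Two facts are used repeatedly. Kirszbraun's theorem \cite{kirszbraun} states that an $L$-Lipschitz map from any subset of $\R^n$ to $\R^n$ has an $L$-Lipschitz extension to $\R^n$. Next, if $\theta$ is uniform on the unit sphere, $n\ge2$, $z\ne0$ and $0<\kappa<1$, then
\begin{equation}\label{eq:cap}
\Pr\big(|\theta^\top z|\ge\kappa|z|\big)\le(1-\kappa^2)^{(n-1)/2}.
\end{equation}
Indeed, the probability equals $I(\kappa)/I(0)$ with $I(\kappa)=\int_\kappa^1(1-t^2)^{(n-3)/2}dt$. The substitution $1-t^2=(1-\kappa^2)(1-s^2)$, for which $t\ge s$, gives the bound.

\section{Optimality of the Gronwall Tube}\label{sec:lower}

The idea is to attach rays in a random direction $\theta$ to a nominal path, and to alter the dynamics along these rays without changing them near the samples. Suppose that $w$ is $\ell$-Lipschitz with $0<\ell<L$. For $0\le\lambda<L$ define
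\begin{equation}\label{eq:q}
q\triangleq\frac{L(\ell+\lambda)}{L^2+\ell\lambda},\qquad
\kappa\triangleq\sqrt{1-q^2}=\frac{\sqrt{(L^2-\ell^2)(L^2-\lambda^2)}}{L^2+\ell\lambda}.
\end{equation}
At distance $r$ along a ray we add the velocity
\[
\Gamma(r)\triangleq\lambda\min\{r,r_1\}\,\theta+\mu\max\{r-r_1,0\}\,\nu,
\]
where $r_1\in[0,\infty]$, $\nu$ is a fixed unit vector and $0\le\mu<\sqrt{L^2-\ell^2}$. Let $\kappa_1=1-(\ell^2+\mu^2)/L^2$. Put $\bar q=q$ if $r_1=\infty$, and $\bar q=\max\{q,\sqrt{1-\kappa_1^2}\}$ otherwise. In both cases $\bar q<1$.

\begin{lemma}\label{lem:hide}
Let $P$ be a set of $M$ points disjoint from $X$. With probability at least $1-M(N+M)\bar q^{\,n-1}$ over $\theta$, there is an $L$-model with
\begin{equation}\label{eq:ray}
\tilde w(p+r\theta)=w(p)+\Gamma(r)\qquad\text{for all }p\in P,\ r\ge0.
\end{equation}
Moreover, suppose that $p(t)$ stays within $\rho$ of $P$, that $r(t)\ge0$, and that $\hat y=p+r\theta$ satisfies
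\begin{equation}\label{eq:yhat}
\dot{\hat y}=a\hat y+w(p)+\Gamma(r)+Bu+\xi\theta,\qquad \hat y(0)=x_0.
\end{equation}
Then the solution $y$ of this model with input $u$ and $d\equiv\xi\theta$ satisfies $|y-\hat y|\le2L\rho Te^{\Lb T}$ on $[0,T]$.
\end{lemma}
\begin{proof}
For $x\ne p$ put $z=x-p$, $\zeta=w(x)-w(p)$ and $\omega=L^2z-\lambda\zeta$, so that $0<|\omega|\le(L^2+\ell\lambda)|z|$. Call $x$ \emph{compatible} with $p$ if $\theta^\top\omega<\kappa|\omega|$ and, when $r_1<\infty$, also $\theta^\top z<\kappa_1|z|$. This condition is open in $x$. By \eqref{eq:cap} and symmetry, it fails with probability at most $\bar q^{\,n-1}$.

If $x$ is compatible with $p$ and $s\ge0$, then
\begin{align*}
L^2|z-s\theta|^2-|\zeta-\lambda s\theta|^2
&=(L^2|z|^2-|\zeta|^2)+(L^2-\lambda^2)s^2-2s\,\theta^\top\omega\\
&\ge2s\Big(\sqrt{(L^2-\ell^2)(L^2-\lambda^2)}\,|z|-\theta^\top\omega\Big)\ge0.
\end{align*}
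When $r_1<\infty$ we also have
\[
|\zeta-\mu s\nu|^2\le(\ell^2+\mu^2)(|z|^2+s^2)=L^2(1-\kappa_1)(|z|^2+s^2)\le L^2|z-s\theta|^2.
\]
For $r\ge r'\ge0$ and $s=r-r'$, the vector $\Gamma(r)-\Gamma(r')$ is a convex combination of $\lambda s\theta$ and $\mu s\nu$, and it equals the former when $r_1=\infty$. Therefore
\begin{equation}\label{eq:pair}
\big|w(x)+\Gamma(r')-w(p)-\Gamma(r)\big|\le L\big|(x+r'\theta)-(p+r\theta)\big|.
\end{equation}
This inequality also holds for $x=p$.

With the stated probability, every $x\in X\cup P$ is compatible with every $p\in P\setminus\{x\}$. The points compatible with all of $P$ then form an open set $G\supseteq X$. By \eqref{eq:pair}, the map equal to $w$ on $G$ and given by \eqref{eq:ray} on the rays is well defined and $L$-Lipschitz. Kirszbraun's theorem extends it to $\R^n$.

Finally, comparison with a nearest point of $P$ gives $|\tilde w(\hat y)-w(p(t))-\Gamma(r(t))|\le2L\rho$. Gronwall's inequality yields the last claim.
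\end{proof}

Growth in a random direction does not by itself cross a given wall. The following proof first builds up a large deviation along $\theta$, and then converts it into motion toward the wall.

\begin{theorem}\label{thm:one}
Let $a=0$ and $B=0$, let $F$ be $\ell$-Lipschitz with $0<\ell<L$, and let $\Cs$ and $\Cb$ be closed and convex. Put
\[
\beta\triangleq\tfrac1{10}\sqrt{1-\ell^2/L^2}.
\]
There are dimension-free $c,n_0>0$ such that, if $n\ge n_0$ and a set of at most $e^{cn}$ samples certifies $x_0$, then $x_0\in\Ci(\beta\xi)$. This holds even if certification is required only for time-invariant models and constant disturbances.
\end{theorem}
\begin{proof}
It suffices to find, for each $\tau\in[0,T]$ and unit vector $\nu$, a model and a constant disturbance whose solution $y$ satisfies
\begin{equation}\label{eq:support}
\nu^\top(y(\tau)-\phi(\tau))\ge\beta\dmax(\tau).
\end{equation}
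Indeed, $y(\tau)\in\Cs$, so the support function of the closed convex set $\Cs-\phi(\tau)$ is then at least $\beta\dmax(\tau)$ in every direction. That set therefore contains the ball of this radius. The same applies to $\Cb$ at $\tau=T$.

If $L\tau\le1$, use $F$ itself and $d\equiv\xi\nu$. Since $\dmax(\tau)\le(e-1)\xi\tau$,
\[
\nu^\top(y(\tau)-\phi(\tau))\ge\xi\tau-L\int_0^\tau\dmax(t)\,dt=2\xi\tau-\dmax(\tau)\ge\frac{3-e}{e-1}\,\dmax(\tau),
\]
and the last coefficient exceeds $1/10$.

Now let $L\tau>1$. Choose $\lambda\in[0,L)$ with $e^{-(L-\lambda)T}\ge0.99$, and set
\[
\mu=0.99\sqrt{L^2-\ell^2},\qquad t_1=\tau-1/L,\qquad r_1=\delta_\lambda(t_1),\qquad v_1=\lambda r_1+\xi=\xi e^{\lambda t_1}.
\]
On $[0,t_1]$ let $r=\delta_\lambda$ and $p=\phi$. For $t=t_1+s$ with $0\le s\le1/L$, let $r=r_1+v_1s$ and $\dot p=F(p)+\mu v_1s\,\nu$. Then \eqref{eq:yhat} holds on $[0,\tau]$ for every $\theta$.

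The difference $z(s)=p(t_1+s)-\phi(t_1+s)$ satisfies $z(0)=0$ and $|\dot z-\mu v_1s\nu|\le L|z|$. Hence $|z(s)|\le\mu v_1(e^{Ls}-1-Ls)/L^2$, and
\[
\nu^\top z(1/L)\ge\frac{\mu v_1}{2L^2}-L\int_0^{1/L}|z(s)|\,ds\ge(3-e)\frac{\mu v_1}{L^2}.
\]
We have $v_1\ge0.99\,\xi e^{L\tau-1}$ and $0.99^2(3-e)/e>1/10$. It follows that
\[
\nu^\top(p(\tau)-\phi(\tau))\ge\beta\frac{\xi}{L}e^{L\tau}=\beta\dmax(\tau)+\beta\frac{\xi}{L}.
\]

Choose $\rho$ with $2L\rho Te^{\Lb T}\le\beta\xi/L$. The path $p$ does not depend on $\theta$, and its length has a dimension-free bound, uniformly in $\tau$ and $\nu$. It therefore has a $\rho$-net $P$ of dimension-free size $M$, which we may take disjoint from $X$. For suitable $c$ and $n_0$, the failure probability in Lemma~\ref{lem:hide} is below $1/2$. So the lemma applies to some $\theta$ with $\theta^\top\nu\ge0$, and the resulting solution satisfies \eqref{eq:support}.
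\end{proof}

\begin{remark}
For a fixed bound $b$ and large $n$, Proposition~\ref{prop:easy} and Theorem~\ref{thm:one} place the states certifiable with $e^{cn}$ samples between $\Ci((1+\eps)\xi)$ and $\Ci(\beta\xi)$. In particular, if $\Cb$ has inradius $R_{\rm B}$, certification requires $T\le L^{-1}\log(1+LR_{\rm B}/(\beta\xi))$. Under the hypotheses of the theorem, the limit on the horizon observed in \cite{source} thus applies to every method with a subexponential budget.
\end{remark}

We next quantify what an exponential budget can buy. Here the input is arbitrary.

\begin{theorem}\label{thm:rate}
Let $w$ be $\ell$-Lipschitz with $0<\ell<L$, let $0\le\lambda<L$, and let $q$ be given by \eqref{eq:q}. There are dimension-free $c,n_0>0$ with the following property. If $n\ge n_0$ and $N\le c\,q^{-n}$, there exist an $L$-model and a unit vector $\theta$ such that, for every input $u$, the solution $y_u$ of the model with $d\equiv\xi\theta$ satisfies
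\[
|y_u(t)-\phi_u(t)-\delta_{a+\lambda}(t)\theta|\le\eps,\qquad |\theta^\top(\phi_u(t)-x_0)|\le\eps,\qquad t\in[0,T].
\]
\end{theorem}
\begin{proof}
The curves $\psi_u(t)=\int_0^t(F(x_0)+Bu)\,ds$ start at zero, are $b$-Lipschitz, and lie in a subspace of dimension at most $m+1$. By the Arzel\`a--Ascoli theorem in $\R^{m+1}$, they admit uniform nets of dimension-free size at any fixed resolution. Gronwall's inequality gives $\sup|\phi_u-\phi_{u'}|\le e^{\Lb T}\sup|\psi_u-\psi_{u'}|$, and each $\phi_u$ has speed at most $S$.

Choose $\rho\le\eps/2$ with $2L\rho Te^{\Lb T}\le\eps$. The set of all states $\phi_u(t)$ then has a $\rho$-net $P$ of dimension-free size $M$, disjoint from $X$ and within distance $ST+\rho$ of $x_0$. Apply Lemma~\ref{lem:hide} with $r_1=\infty$ and $c=q/(2M)$. Its failure probability is at most $1/2+M^2q^{n-1}$. By \eqref{eq:cap}, the probability that $|\theta^\top(p-x_0)|>\eps/2$ for some $p\in P$ tends to zero as $n\to\infty$, at a dimension-free rate. For large $n$, some $\theta$ avoids both events. Since $p=\phi_u$ and $r=\delta_{a+\lambda}$ satisfy \eqref{eq:yhat}, both conclusions follow.
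\end{proof}

The second inequality shows that no controller can cancel the drift along $\theta$. Solving $q=N^{-1/n}$ for $\lambda$ gives the asymptotic exchange rate between samples and tube growth,
\begin{equation}\label{eq:exchange}
\lambda=L\,\frac{LN^{-1/n}-\ell}{L-\ell N^{-1/n}},\qquad 1<N^{1/n}\le L/\ell.
\end{equation}
Section~\ref{sec:sink} shows that this rate is attained.

One may ask whether large tubes are caused only by the gap between $\ell$ and $L$, or by nonsmooth models. When the samples lie in a bounded region, neither is needed.

\begin{proposition}\label{prop:smooth}
Let $B=0$, let $w$ be $L$-Lipschitz and $C^2$ with $\|w''\|\le H$, and let $X$ lie within distance $R$ of $x_0$. There are $c,n_0>0$, dimension-free for fixed $R$, such that the following holds for $n\ge n_0$ and $N\le e^{cn}$. Some $C^2$ $L$-model with $\|\tilde w''\|\le H+48L^2/(\eps\xi)$ has the solution $\phi+(1-\eps)\dmax\theta$, for a unit vector $\theta$ and a disturbance bounded by $\xi$.
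\end{proposition}
\begin{proof}
Translate so that $x_0=0$, which adds a constant to $w$ and gives $|w(0)|\le b$. Let $\eta=\eps\xi/(12L)$. Applying \eqref{eq:cap} to $X$ and to an $\eta/2$-net of the nominal path, we find $\theta$ with $|\theta^\top x|<\eta$ and $|\theta^\top w(x)|<L\eta$ on $X$ and on that path.

Take a smooth convex $\chi$ with $\chi=0$ on $(-\infty,\eta]$, $\chi(s)=s-2\eta$ on $[3\eta,\infty)$ and $\chi''\le1/\eta$. Let $\tilde w$ be the composition, in the order listed, of
\[
x\mapsto\big(x-\chi(\theta^\top x)\theta,\ \chi(\theta^\top x)\big),\qquad
(x,r)\mapsto(w(x),Lr),\qquad
(v,r)\mapsto v+L\chi\big((r-\theta^\top v)/L\big)\theta.
\]
The first and last maps are $1$-Lipschitz because $(1-\chi')^2+\chi'^2\le1$. Their second derivatives are bounded by $\sqrt2/\eta$ and $2/(L\eta)$. Thus $\tilde w$ is $L$-Lipschitz, $\|\tilde w''\|\le H+4L/\eta$, and $\tilde w=w$ near $X$.

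At $y=\phi+r\theta$ with $r\ge0$, we have $|\chi(\theta^\top y)-r|\le3\eta$. So $v=w(y-\chi(\theta^\top y)\theta)$ satisfies $|v-w(\phi)|\le3L\eta$ and $|\theta^\top v|\le4L\eta$. The value of $\chi$ in the last map is then within $9\eta$ of $r$, and
\[
|\tilde w(y)-w(\phi)-Lr\theta|\le12L\eta=\eps\xi.
\]
For $r=(1-\eps)\dmax$ this gives $|\dot y-\tilde F(y)|\le\xi$.
\end{proof}

\section{Spherical Tubes and Feedback}

Theorem~\ref{thm:one} leaves a constant factor and requires convexity. We now describe, to any tolerance, everything that a given data set certifies. No gap between $\ell$ and $L$ is assumed.

Call a function \emph{spherical} if it has the form $c_2|x|^2+c_1^\top x+c_0$. Apart from degenerate cases, its zero superlevel set is a ball, a half-space or the exterior of a ball. A \emph{piece} is a maximum of at most $N$ spherical functions, each scaled so that its gradient has norm at most one on $\W$. A single piece can describe a wall, a ball constraint or a convex polytopic obstacle.

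\begin{assumption}\label{as:pieces}
We have $x_0\in X$, $\Cs=\{h\ge0\}$ and $\Cb=\{\hb\ge0\}$, where each of $h$ and $\hb$ is a minimum of at most $J$ known pieces.
\end{assumption}

This assumption is in force throughout the section. It makes $h$ and $\hb$ $1$-Lipschitz on $\W$.

A \emph{sampled controller} fixes a finite partition of $[0,T]$, which may be arbitrarily fine. On each interval it holds an input chosen as an arbitrary function of the past trajectory. It is \emph{certified} if all closed-loop $(L,\xi)$-trajectories stay in $\Cs$ and end in $\Cb$. It is \emph{certified with margin $\eps$} if all closed-loop $((1+\eps)L,(1+\eps)\xi)$-trajectories satisfy $h\ge\eps$ on $[0,T]$ and $\hb\ge\eps$ at $T$. When $B=0$, we apply the same terms to $x_0$.

\subsection{Scenarios}

Let $K$ be the least positive integer such that $\Delta=T/K$ satisfies
\begin{equation}\label{eq:step}
S\Delta\le\eps/8,\qquad \Lb S\Delta\le\eps\xi/8.
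\end{equation}
Put $L'=\sqrt{1+\eps}\,L$ and $\xi'=(1+\eps/8)\xi$. Choose a finite $\U_0\subseteq\U$ such that $B\U_0$ is $S\Delta/T$-dense in $B\U$. Since $B\U$ has diameter at most $2b$, convex combinations of the vertices with bounded denominators give such a set of dimension-free size. For $B=0$ take a single point.

The nonempty words $\sigma$ of length at most $K$ over $\U_0$ form a tree with a dimension-free number $D$ of nodes. Write $\sigma^-$ for the parent of $\sigma$ and $u_\sigma$ for its last letter. An \emph{$(L_1,\xi_1)$-scenario} consists of vectors $y_\sigma,v_\sigma\in\R^n$, with root $y_\emptyset=x_0$, such that
\begin{equation}\label{eq:scen}
|v_\sigma-w_i|\le L_1|y_\sigma-x_i|\ \text{ for all } i,\qquad |d_\sigma|\le\xi_1,\qquad
d_\sigma\triangleq\frac{y_\sigma-y_{\sigma^-}}{\Delta}-ay_\sigma-v_\sigma-Bu_\sigma.
\end{equation}
A scenario records a response of the uncertainty to every input sequence. In a \emph{random scenario}, the $y_\sigma$ and $v_\sigma$ are square-integrable random vectors, and \eqref{eq:scen} holds in the norm $\|Z\|=(\E|Z|^2)^{1/2}$.

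Suppose $L_1\le2L$ and $\xi_1\le2\xi$, and put $s_\sigma=b+2\xi+\Lb|y_\sigma-x_0|$. Because $x_0\in X$, we have $|ay_\sigma+v_\sigma+d_\sigma+Bu|\le s_\sigma$ for all $u\in\U$. Thus $s_\sigma\le s_{\sigma^-}+\Lb\Delta s_\sigma$. Since $\Lb\Delta\le1/16$, this yields
\begin{equation}\label{eq:apriori}
s_\sigma\le S,\qquad |y_\sigma-x_0|\le ST.
\end{equation}
The same bounds hold for random scenarios in the norm $\|\cdot\|$.

\begin{lemma}\label{lem:disc}
(a) Let an $(L,\xi)$-trajectory move from $y$ to $y'$ in time $\Delta$ under a constant input. Then the edge from $y$ to $y'$ satisfies \eqref{eq:scen} with parameters $(L,\xi')$ for some $v$.

(b) Let an $(L_1,(1+\eps/2)\xi)$-scenario with $L_1<(1+\eps)L$ be given. For every sampled controller, there are a closed-loop $((1+\eps)L,(1+\eps)\xi)$-trajectory $x$ and a branch $\sigma_1,\dots,\sigma_K$ with $|x(k\Delta)-y_{\sigma_k}|\le\eps/4$ for all $k$.
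\end{lemma}
\begin{proof}
(a) Let $v$ be the time average of $\tilde w(y')$ over the models used in the step. The first constraint holds by convexity. The residual has norm at most $\xi+\Lb S\Delta\le\xi'$.

(b) Each node has a $(1+\eps)L$-model $F_\sigma$ with $F_\sigma(y_\sigma)=ay_\sigma+v_\sigma$. If $y_\sigma\in X$, take $F$. Otherwise $|v_\sigma-w(x)|<(1+\eps)L|y_\sigma-x|$ for $x$ near $X$, and Kirszbraun's theorem applies.

Set $\sigma_0=\emptyset$, $F_\emptyset=F$ and $g_0=F(x_0)$. On $[k\Delta,(k+1)\Delta]$, run the controller with $\dot x=g_k+Bu$. Then append to $\sigma_k$ a letter $u'\in\U_0$ with $|B(u'-\bar u)|\le S\Delta/T$, where $\bar u$ is the average input over this interval. Call the new word $\sigma_{k+1}$, and let $g_{k+1}$ be the value of $ay+v+d$ at that node.

The state uses the vectors $g_k$ one step later than the scenario does. Summing increments and using \eqref{eq:apriori},
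\[
|x(k\Delta)-y_{\sigma_k}|\le\Delta|g_k-g_0|+S\Delta\le2S\Delta\le\eps/4.
\]
The speed is at most $S$, so $|x(t)-y_{\sigma_k}|\le3S\Delta$ on $[k\Delta,(k+1)\Delta]$. There $x$ solves the model $F_{\sigma_k}$ with disturbance $g_k-F_{\sigma_k}(x(t))$. Its norm is at most $(1+\eps/2)\xi+3\Lb S\Delta\le(1+\eps)\xi$.
\end{proof}

Random scenarios are a convex relaxation of scenarios. The next lemma shows that the relaxation is nearly exact in high dimension, because random fluctuations can be replaced by displacements in unsampled directions.

\begin{lemma}\label{lem:fold}
There is a dimension-free $C$ such that the following holds for $n\ge C\log(2N)$. Let a random $(L',\xi')$-scenario be given, together with at most $DN$ pairs $(\sigma,\psi)$, where $\psi$ is spherical and $|\nabla\psi|\le1$ on $\W$. Then there is an $(L_1,(1+\eps/2)\xi)$-scenario $(\hat y_\sigma,\hat v_\sigma)$ with $L_1<(1+\eps)L$ and
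\[
\psi(\hat y_\sigma)\le\E\psi(y_\sigma)+\eps/4\qquad\text{for each pair.}
\]
\end{lemma}
\begin{proof}
Let $\kappa_0=(\eps/4)\min\{1,1/(ST)\}$. Choose $C$ so that $n\ge2D$ and $4DN(1-\kappa_0^2)^{(n-1)/2}<1$.

The centered vectors $y_\sigma-\E y_\sigma$ and $v_\sigma-\E v_\sigma$ span a Hilbert space of dimension at most $2D$ under $\|\cdot\|$. Let $\Psi$ be a uniformly random linear isometry from this space into $\R^n$. For any linear combination $Z$ of the $y_\sigma$, the $v_\sigma$ and constant vectors, define
\[
\hat Z\triangleq\E Z+\Psi(Z-\E Z)\in\R^n.
\]
This operation is linear and fixes constants. Since $\Psi$ is an isometry,
\[
|\hat Z|^2-\|Z\|^2=2(\E Z)^\top\Psi(Z-\E Z),\qquad
\psi(\hat Z)-\E\psi(Z)=\nabla\psi(\E Z)^\top\Psi(Z-\E Z).
\]
The direction of $\Psi(Z-\E Z)$ is uniform whenever this vector is nonzero. By \eqref{eq:cap} and a union bound over at most $4DN$ events, some $\Psi$ satisfies
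\[
\big||\hat Z|^2-\|Z\|^2\big|\le2\kappa_0|\E Z|\,\|Z-\E Z\|\le\kappa_0\|Z\|^2
\]
for all $Z$ of the forms $y_\sigma-x_i$, $v_\sigma-w_i$ and $d_\sigma$, and also satisfies $\psi(\hat y_\sigma)-\E\psi(y_\sigma)\le\kappa_0ST\le\eps/4$ for all pairs. The last bound uses $\E y_\sigma\in\W$ and $\|y_\sigma-\E y_\sigma\|\le ST$, which follow from \eqref{eq:apriori}.

Hence \eqref{eq:scen} holds with $L_1=L'\sqrt{(1+\kappa_0)/(1-\kappa_0)}<(1+\eps)L$ and $\xi_1=\xi'\sqrt{1+\kappa_0}\le(1+\eps/2)\xi$.
\end{proof}

Both lemmas hold, with the same proofs, for trees of depth less than $K$.

\subsection{Completeness of Spherical Tubes}

Let $B=0$, so that the tree is a path. A \emph{spherical tube} for a piece $h_*$ at step $k_*\le K$ consists of spherical functions $V_0=0,V_1,\dots,V_{k_*}$ with $V_{k_*}\le h_*-\eps/4$, and multipliers $\alpha_{ki},\gamma_k\ge0$, such that
\begin{equation}\label{eq:tube}
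V_k(y')-V_{k-1}(y)\ge\sum_i\alpha_{ki}\big(L^2|y'-x_i|^2-|v-w_i|^2\big)
+\gamma_k\Big(\xi'^2-\Big|\frac{y'-y}{\Delta}-ay'-v\Big|^2\Big)
\end{equation}
for $1\le k\le k_*$ and all $y,y',v\in\R^n$, with $y=x_0$ when $k=1$. Condition \eqref{eq:tube} is a linear matrix inequality in the coefficients and multipliers.

By Lemma~\ref{lem:disc}(a), every $(L,\xi)$-trajectory lies in $\{V_k\ge0\}$ at time $k\Delta$, and so $h_*(x(k_*\Delta))\ge\eps/4$. This argument uses only $x_0$ and the samples with a positive multiplier. The converse shows that no richer type of certificate is needed.

\begin{theorem}\label{thm:tube}
Let Assumptions~\ref{as:lip} and~\ref{as:pieces} hold with $B=0$ and $n\ge C\log(2N)$, where $C$ is the constant of Lemma~\ref{lem:fold}. Suppose that $X$ certifies $x_0$ with margin $\eps$. Then every piece of $h$ at every step $1,\dots,K$, and every piece of $\hb$ at step $K$, has a spherical tube that uses at most $Q\triangleq\lceil324/\eps^2\rceil$ samples per step. If the spherical functions in the piece are concave, so are the $V_k$. Consequently, a subset of $X$ with at most $1+JK(K+1)Q$ points certifies $x_0$.
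\end{theorem}
\begin{proof}
Fix a piece $h_*=\max_j\psi_j$ and a step $k_*$ as in the statement.

\emph{Multipliers.} For an arbitrary sequence $(y_k,v_k)_{k=1}^{k_*}$ with $y_0=x_0$, consider the numbers
\[
A_{ki}=L'^2|y_k-x_i|^2-|v_k-w_i|^2,\qquad E_k=\xi'^2-|d_k|^2,\qquad H_j=\eps/4-\psi_j(y_{k_*}).
\]
No finitely supported random sequence makes all their expectations positive. Otherwise, Lemmas~\ref{lem:fold} and~\ref{lem:disc}(b) would give a $((1+\eps)L,(1+\eps)\xi)$-trajectory with $h_*(x(k_*\Delta))\le3\eps/4$. The convex hull of the range of $(A,E,H)$ therefore misses the open positive orthant. By separation, there are nonnegative multipliers, not all zero, with
\begin{equation}\label{eq:sep}
\sum_{k,i}\bar\alpha_{ki}A_{ki}+\sum_k\gamma_kE_k+\sum_j\pi_jH_j\le0\qquad\text{for every sequence.}
\end{equation}
Choosing $y_k\notin X$ close to $\phi(k\Delta)$ and $v_k=w(y_k)$ makes every $A_{ki}$ and $E_k$ positive. Hence $\pi\ne0$, and we normalize $\sum_j\pi_j=1$.

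\emph{The tube.} Write $G_k(y_{k-1},y_k,v_k)=\sum_i\bar\alpha_{ki}A_{ki}+\gamma_kE_k$, and define
\[
V_{k_*}=\sum_j\pi_j\psi_j-\eps/4,\qquad V_{k-1}(y)=\inf_{y',v}\big[V_k(y')-G_k(y,y',v)\big]\quad(2\le k\le k_*).
\]
By \eqref{eq:sep} and backward induction, $V_k(y_k)\ge G_1+\dots+G_k$ for every sequence. Thus each infimum is finite, and $V_1(y')\ge G_1(x_0,y',v)$.

If $V_k$ is spherical, the bracket is a quadratic function of $(y,y',v)$ whose Hessian is a $3\times3$ matrix tensored with $I_n$. Its finite partial infimum is quadratic, with a scalar Schur complement times $I_n$ as its Hessian. So $V_{k-1}$ is spherical. If $V_k$ is concave, the choice $v=0$, $y'=y/(1-a\Delta)$ bounds $V_{k-1}$ above by a concave quadratic, so $V_{k-1}$ is concave too. We have proved \eqref{eq:tube} with $\bar\alpha$ and $L'$ in place of $\alpha$ and $L$.

\emph{Thinning.} Fix $k$ with $\sum_i\bar\alpha_{ki}>0$, and let $p_i$ be these multipliers normalized to sum to one. On the support of $p$, write $x_i=\bar x+s_x\tilde x_i$, where $\bar x$ and $s_x^2$ are the mean and total variance under $p$. Take $\tilde x_i=0$ if $s_x=0$. Define $\tilde w_i$ in the same way from the $w_i$. The vector $z_i=(1,\tilde x_i,|\tilde x_i|^2,\tilde w_i,|\tilde w_i|^2)$ has norm at most $c_i=1+|\tilde x_i|^2+|\tilde w_i|^2$, and $\bar c=\sum_ip_ic_i\le3$.

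Draw $Q$ independent indices with probabilities $p_ic_i/\bar c$, and give each draw the weight $\bar c/(Qc_i)$. The resulting estimate of $\sum_ip_iz_i$ is unbiased, with mean square error at most $9/Q$. Hence some weights $\hat p_i\ge0$, at most $Q$ of them nonzero, satisfy $|\sum_i(\hat p_i-p_i)z_i|\le\eps/6$. Expanding the squares gives, for all $y$,
\[
\Big|\sum_i(\hat p_i-p_i)|y-x_i|^2\Big|\le\frac\eps6\big(|y-\bar x|+s_x\big)^2\le\frac\eps3\sum_ip_i|y-x_i|^2.
\]
The same bound holds for $|v-w_i|^2$. Since $(1+\eps/3)/(1-\eps/3)\le1+\eps$,
\[
\sum_ip_i\big(L'^2|y-x_i|^2-|v-w_i|^2\big)\ge\sum_i\frac{\hat p_i}{1-\eps/3}\big(L^2|y-x_i|^2-|v-w_i|^2\big).
\]
Undoing the normalization gives \eqref{eq:tube} with at most $Q$ nonzero $\alpha_{ki}$.

Finally, keep $x_0$ and the samples used by these tubes, of which there are at most $J(K+1)$. Every $(L,\xi)$-trajectory for this subset has $\hb\ge\eps/4$ at $T$ and $h\ge\eps/4$ at times $\Delta,\dots,K\Delta$. By \eqref{eq:step}, it has $h\ge\eps/8$ on all of $[0,T]$.
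\end{proof}

The hypothesis does not specify how safety was established. The theorem therefore applies equally to guarantees obtained from polynomial or neural barriers, abstractions or value functions, provided that they rest on the samples and the Lipschitz bound.

\subsection{Feedback Synthesis}

The same relaxation lets us optimize over controllers. When the dimension is too small for Lemma~\ref{lem:fold}, it is logarithmic in $N$, and a grid has polynomial size. Together the two cases cover every dimension.

\begin{theorem}\label{thm:feedback}
Under Assumptions~\ref{as:lip} and~\ref{as:pieces}, for every $n$, there is a procedure that uses $F$ only through the values $w_i$ and does one of the following:
\begin{enumerate}
\item it returns a certified sampled controller with period $\Delta$; or
\item it correctly reports that no sampled controller is certified with margin $\eps$.
\end{enumerate}
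The procedure, and each step of the returned controller, solves at most $(2NJ)^{C'}$ semidefinite feasibility problems of size polynomial in $n$ and $N$, where $C'$ is dimension-free. It otherwise uses polynomially many arithmetic and rounding operations.
\end{theorem}
\begin{proof}
\emph{Case $n\ge C\log(2N)$.} For $k<K$, $y\in\W$ and $u\in\U_0$, consider the tree of words of length at most $K-k$ that begin with $u$, with root $y$. A \emph{threat} at $(k,y,u)$ is a random $(L',\xi')$-scenario on this tree in which every branch has a violation. A violation is either a piece of $h$ at a non-root node, or a piece of $\hb$ at the leaf, all of whose spherical functions have expectation at most $\eps/4$ at that node.

There are at most $((K+1)J)^D$ ways to assign a node and a piece to every branch. For each assignment, the constraints are linear in the matrix $Z_1$ of means and the Gram matrix $Z_2$ of the random vectors $y_\sigma,v_\sigma$. Such matrices arise from random vectors exactly when $Z_2\succeq Z_1^\top Z_1$. For sufficiency, take the centered parts to be jointly Gaussian multiples of one unit vector. By a Schur complement, each assignment gives a semidefinite feasibility problem of polynomial size.

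Suppose there is a threat at $(0,x_0,u)$ for every $u\in\U_0$. Joining them on a product probability space gives a random scenario on the full tree. Lemma~\ref{lem:fold} turns it into a scenario in which every branch has $h\le\eps/2$ at some node or $\hb\le\eps/2$ at its leaf. By Lemma~\ref{lem:disc}(b), every sampled controller then admits a $((1+\eps)L,(1+\eps)\xi)$-trajectory with $h\le3\eps/4$ at some time or $\hb\le3\eps/4$ at $T$. We report the second outcome.

Otherwise, at time $k\Delta$ the controller holds any $u\in\U_0$ for which there is no threat at $(k,x(k\Delta),u)$. We show by induction that such an input exists along every $(L,\xi)$-trajectory. Suppose it exists at step $k$, and let $y'=x((k+1)\Delta)$. By Lemma~\ref{lem:disc}(a), the observed step is an admissible edge.

If $h(y')\le\eps/4$, continuing from $y'$ along the nominal solutions for all input words would give a threat. So $h(y')>\eps/4$, and likewise $\hb(y')>\eps/4$ when $k+1=K$. If $k+1<K$ and every $(k+1,y',u')$ had a threat, attaching these threats to the observed edge would give a threat at $(k,x(k\Delta),u)$. Hence an input without a threat exists at step $k+1$. By \eqref{eq:step}, $h$ also stays positive between sampling times, and the controller is certified.

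\emph{Case $n<C\log(2N)$.} Choose a dimension-free $\rho\le\eps/4$ with $(2/\Delta+\Lb)\rho\le3\eps\xi/8$, and let $\mathcal G=\W\cap(x_0+\rho n^{-1/2}\mathbb Z^n)$. Comparing volumes gives
\[
\#\mathcal G\le\big(\sqrt{2\pi e}\,(ST+\rho)/\rho\big)^n,
\]
which is polynomial in $N$. Rounding each coordinate toward $x_0$ sends $y\in\W$ to a point $[y]\in\mathcal G$ within distance $\rho$.

If an edge from $y$ to $y'$ satisfies \eqref{eq:scen} with $(L,\xi')$, then the edge from $[y]$ to $[y']$ satisfies it with $(L,(1+\eps/2)\xi)$. Indeed, Kirszbraun's theorem supplies an admissible $v$ at $[y']$ within $L\rho$ of the old one, and the residual changes by at most $(2/\Delta+\Lb)\rho$.

Now define a threat at $(k,y,u)$ to be a deterministic $(L,(1+\eps/2)\xi)$-scenario with root $[y]$, all states in $\mathcal G$, and a violation at level $\eps/2$ on every branch. There are at most $(\#\mathcal G)^D$ placements of the states. For each of them, \eqref{eq:scen} is a system of second-order cone constraints on the $v_\sigma$.

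If every initial input has a threat, Lemma~\ref{lem:disc}(b) applies directly and gives the second outcome. Otherwise, the induction of the first case applies to the rounded states. It gives $h([y'])>\eps/2$, hence $h(y')>\eps/4$, and the same for $\hb$ at the final step. The resulting controller is certified.
\end{proof}

\begin{remark}
Any input without a threat may be used, for instance the one nearest to a primary command. The controller is then a safety filter that remains feasible on $[0,T]$. The exponent $C'$ grows very quickly with $T$ and $1/\eps$, so we do not propose this procedure for real-time use.
\end{remark}

\section{Examples}

Two examples, both solved analytically, show how tight the bounds of Section~\ref{sec:lower} are.

\subsection{Isotropic Linear Dynamics}\label{sec:sink}

The base $1/q$ in Theorem~\ref{thm:rate} cannot be increased for any $\ell$ and $\lambda$.

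\begin{proposition}\label{prop:sharp}
Let $w(x)=-\ell x$, $B=0$ and $x_0=0$, with $\ell,\lambda,q,\kappa$ as in \eqref{eq:q}. For every $q_1\in(0,q)$ and all large $n$, there is a set of at most $q_1^{-n}$ samples for which every $(L,\xi)$-trajectory satisfies $|x(t)|\le(1+\eps)\delta_{a+\lambda}(t)$ on $[0,T]$.
\end{proposition}
\begin{proof}
Choose $q_2\in(q_1,q)$ and let $\kappa_2=\sqrt{1-q_2^2}>\kappa$. The unit sphere can be covered by $q_2^{-n}e^{o(n)}$ caps of angular radius $\arcsin q_2$ \cite{wyner}. The convex hull of their set of centers $\Theta$ contains the ball of radius $\kappa_2$, as its support function is at least $\kappa_2$.

Put $s=(L^2-\lambda^2)/(L^2+\ell\lambda)$. Take radii $R_j$ in geometric progression so that $[sr/\kappa_2,sr/\kappa]$ contains one of them for each $r\in[\eps\xi/L,ST]$. Their number does not depend on $n$, so $X=\{0\}\cup\bigcup_jR_j\Theta$ has the required size.

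Let $|y|=r$ lie in this range, and let $v=\tilde w(y)$ for any model. The point $sy$ is a convex combination of samples of norm at most $sr/\kappa$. Average the inequalities $|v+\ell x_i|^2\le L^2|y-x_i|^2$ with these weights. With $\eta=v^\top y/r^2$, we obtain
\[
\eta^2+2\ell s\eta\le L^2(1-2s)+(L^2-\ell^2)s^2/\kappa^2=\lambda^2+2\ell s\lambda,
\]
so $\eta\le\lambda$. For $r<\eps\xi/L$, the sample at the origin gives $|v|\le\eps\xi$. Therefore $\frac{d}{dt}|x|\le(a+\lambda)|x|+(1+\eps)\xi$ almost everywhere.
\end{proof}

For instance, take $a=0$ and $L=2\ell$ in \eqref{eq:exchange}. Halving the Gronwall rate requires at least $(1.25-o(1))^n$ samples for every $\ell$-Lipschitz system, and $(1.25+o(1))^n$ suffice for this one.

\subsection{A Stationary System Near a Wall}

Let $F=0$, $a=0$, $B=0$ and $x_0=0$, and fix a unit vector $\nu$. Let $X\ni0$ be an $\eps\xi/L$-net of the segment $\{s\nu:|s|\le ST\}$, which can be chosen of dimension-free size. Along a trajectory write $s=\nu^\top x$ and $r=|x-s\nu|$, and put $r_0=(1+\eps)\xi/L$. Then
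\[
\sqrt{\dot s^2+\dot r^2}\le|\dot x|\le L(r+r_0).
\]
The point $(s,r+r_0)$ thus leaves $(0,r_0)$ with speed at most $L$ in the hyperbolic upper half-plane. The hyperbolic ball of radius $Lt$ about $(0,r_0)$ is a Euclidean disc of radius $r_0\sinh(Lt)$ centered on the vertical axis, so $|s(t)|\le r_0\sinh(Lt)$.

These samples therefore certify a wall at distance $r_0\sinh(LT)$, which is close to $\frac12\dmax(T)$ for large $T$ and small $\eps$. The constant $1/10$ in Theorem~\ref{thm:one} consequently cannot be raised above $1/2$. The example also shows that Theorem~\ref{thm:tube} would be false if only the Gronwall tube were allowed.

\section{Conclusions}

We studied finite-horizon robust safety when the dynamics are known through samples and a Euclidean Lipschitz bound. For convex constraints and a strict bound, the Gronwall tube of \cite{source} is within a constant factor of every subexponential method in high dimension, for each individual system. For constraints built from half-spaces and balls, spherical tubes capture what a subexponential data set certifies, up to any fixed tolerance. For these constraints, a constant input matrix and a fixed input set, near-optimal feedback requires only polynomially many convex programs. In this setting the exponential cost of dimension lies in collecting the data, and substantially tighter scalable backup sets must draw on further structure of the model.

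\end{document}
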